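# A short proof of the consistency of a test of independence based on inter-point distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarkar, Ghosh and Goswami introduced a test of independence that averages signed measures of association from 2×2 tables of inter-point distances. Their main result says that this average converges to a population quantity $g$, and that the test is consistent when $g\neq0$. We obtain the convergence from one inequality, which reduces the problem to two fixed tables. No approximating U-statistic is needed. We also bound the permutation cut-off by $\{\alpha(n-3)\}^{-1/2}$ for every sample of size $n$ and every level $\alpha$, which supplies a step missing from the original argument. The proofs cover all distributions on separable metric spaces.

**Keywords:** Contingency table; exchangeability; large sample consistency; permutation test.

## 1 Introduction

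Distances between observations make it possible to test for independence in any dimension. Suppose that $\mathbf Z_1,\mathbf Z_2,\ldots$ are independent copies of $\mathbf Z=(\mathbf X,\mathbf Y)$, and that the first $n$ of them are used to test the hypothesis $\mathcal H_0$ that $\mathbf X$ and $\mathbf Y$ are independent. Heller et al. (2013) formed a 2×2 table for each ordered pair of observations and added the resulting chi-square statistics (the HHG test). Pan et al. (2020) studied the related ball covariance. Sarkar, Ghosh and Goswami (n.d.), henceforth SGG, retained the sign of the association in each table. They showed that the average $T_n$ of these signed quantities converges in probability to a constant $g$, and concluded that their test is consistent when $g\ne0$.

The only earlier proof of this result that we know of is that of SGG. After two lemmas on a single table, they approximate $T_n$ by a U-statistic. They then make two second moment expansions, one for the approximation error and one for the U-statistic, sorting the terms of each by how their indices overlap. We avoid this decomposition. By symmetry, the mean squared error of $T_n$ is determined, up to $O(1/n)$, by two tables alone. These two tables are dependent, but their limits are independent, and nothing more is required.

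The ingredients have well-known precedents. Discarding terms with a common index is standard for U-statistics (Hoeffding, 1948). Deducing a law of large numbers from the asymptotic independence of two exchangeable terms is familiar from propagation of chaos (Sznitman, 1991, Proposition 2.2). The limit of a single table is found from the strong law, as in Heller et al. (2013) and SGG.

The study of the power of a permutation test through its cut-off goes back to Hoeffding (1952). Rindt et al. (2020) and Kim et al. (2022) controlled such cut-offs by moments of the permuted statistic, and Banerjee and Ghosh (2022, Lemma 2.1) obtained a non-random bound for a two-sample test based on balls. Heller et al. (2013) treated their tables one at a time, using a chi-square approximation under $\mathcal H_0$. We do likewise, but use the exact permutation variance of a correlation coefficient (Pitman, 1937).

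## 2 The test

Let $\mathbf X$ and $\mathbf Y$ take values in separable metric spaces $(\mathcal X,d_{\mathbf X})$ and $(\mathcal Y,d_{\mathbf Y})$, for instance subsets of $\mathbb R^p$ and $\mathbb R^q$. Separability serves only to make the distances measurable. Throughout, $n\ge4$.

For a 2×2 table $t=(t_{kl})$ with non-negative entries and margins $t_{k\circ}=t_{k1}+t_{k2}$ and $t_{\circ l}=t_{1l}+t_{2l}$, define

$$
\phi(t)=\frac{t_{11}t_{22}-t_{12}t_{21}}{\sqrt{t_{1\circ}\,t_{2\circ}\,t_{\circ1}\,t_{\circ2}}}.
$$

SGG do not specify a value when a margin is zero. We then take $\phi(t)=0$, following Heller et al. (2013). Multiplying $t$ by a positive constant does not change $\phi(t)$. When all margins are positive, $\phi(t)$ is the correlation between the row and column indicators. Hence $|\phi|\le1$.

An ordered pair of points $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$ and $\mathbf z_j=(\mathbf x_j,\mathbf y_j)$ determines two balls,

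$$
A_1=\{\mathbf x:d_{\mathbf X}(\mathbf x,\mathbf x_i)\le d_{\mathbf X}(\mathbf x_j,\mathbf x_i)\},\qquad
B_1=\{\mathbf y:d_{\mathbf Y}(\mathbf y,\mathbf y_i)\le d_{\mathbf Y}(\mathbf y_j,\mathbf y_i)\}.
$$

Write $A_2$ and $B_2$ for their complements. Let $n_{kl}(i,j)$ count the indices $r\in\{1,\ldots,n\}\setminus\{i,j\}$ with $\mathbf z_r\in A_k\times B_l$, and let $\pi_{kl}(\mathbf z_i,\mathbf z_j)=\Pr(\mathbf Z\in A_k\times B_l)$. The sample and population measures of association are

$$
T_{ij}=\phi\big((n_{kl}(i,j))_{k,l}\big),\qquad g(\mathbf z_i,\mathbf z_j)=\phi\big((\pi_{kl}(\mathbf z_i,\mathbf z_j))_{k,l}\big),
$$

where the dependence of $T_{ij}$ on $n$ is suppressed. The statistic of SGG and its population counterpart are

$$
T_n=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}T_{ij},\qquad g=\mathrm E\{g(\mathbf Z_1,\mathbf Z_2)\}.
$$

To calibrate the test, take a uniformly distributed permutation $\sigma$ of $\{1,\ldots,n\}$, independent of the data. Compute $T_{ij}^\sigma$ and $T_n^\sigma$ from the pairs $(\mathbf x_r,\mathbf y_{\sigma(r)})$, and write $\Pr_\sigma$ and $\mathrm E_\sigma$ for probability and expectation with the data held fixed. At level $\alpha\in(0,1)$, the test rejects $\mathcal H_0$ when $|T_n|$ exceeds

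$$
c_n(\alpha)=\min\{c\ge0:\ {\Pr}_\sigma(|T_n^\sigma|>c)\le\alpha\}.
$$

The Monte Carlo version draws $M$ independent copies of $\sigma$, counts the number $N$ of them with $|T_n^\sigma|\ge|T_n|$, and rejects when $(N+1)/(M+1)\le\alpha$. Here $M$ may be fixed or depend on $n$. We assume $\alpha(M+1)\ge1$, since rejection is otherwise impossible.

## 3 Large sample consistency of the test

The two theorems below are Theorems 1 and 2 of SGG, including their extension to separable metric spaces. No moment or continuity condition is imposed, and ties are allowed. Both proofs are given in the Appendix.

The square of $T_n-g$ is an average of products $(T_{ij}-g)(T_{rs}-g)$, nearly all of which are distributed as $(T_{12}-g)(T_{34}-g)$. In the limit, the first factor depends only on $(\mathbf Z_1,\mathbf Z_2)$, the second depends only on $(\mathbf Z_3,\mathbf Z_4)$, and each has mean zero. This leads to the first result.

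**Theorem 1.** *For every distribution of $\mathbf Z$, we have $\mathrm E(T_n-g)^2\to0$ as $n\to\infty$. In particular, $T_n\to g$ in probability.*

Consistency follows once the cut-off is known to tend to zero. SGG infer this from the convergence of $T_n$ to zero under $\mathcal H_0$. That suffices for a non-random cut-off taken from a fixed null distribution. The permutation cut-off, however, is computed from the data, so it has to be controlled under the alternative. Lemma 1 in the Appendix yields, for every sample,

$$
c_n(\alpha)\le\frac1{\sqrt{\alpha(n-3)}}.\tag{1}
$$

**Theorem 2.** *Suppose that $g\ne0$, and fix $\alpha\in(0,1)$. Then the permutation test based on $|T_n|$ rejects $\mathcal H_0$ with probability tending to one as $n\to\infty$. The same is true of its Monte Carlo version.*

## 4 Concluding remarks

The proof of Theorem 1 uses three properties of the $T_{ij}$: they are bounded, their joint distribution is unchanged by relabelling, and each has a limit depending only on $(\mathbf Z_i,\mathbf Z_j)$. Independence between tables is invoked only after passing to the limit. The first expansion of SGG, by contrast, factors the mean of a product of two approximation errors at finite $n$, although both errors involve the whole sample. That step can be repaired by dominated convergence, but here it does not arise.

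The $T_{ij}^2$ have the same three properties, so their average, the HHG statistic, converges in probability to $\mathrm E\{g(\mathbf Z_1,\mathbf Z_2)^2\}$. By the proof of Lemma 1 and Markov's inequality, its permutation cut-off is at most $1/\{\alpha(n-3)\}$. The HHG test is therefore consistent whenever this limit is positive.

## Appendix. Proofs and mathematical details

**Proof of Theorem 1:** Put $W_{ij}=T_{ij}-g$, so that $|W_{ij}|\le2$. Then $(T_n-g)^2$ is the average of $W_{ij}W_{rs}$ over all $i\ne j$ and $r\ne s$. Relabelling the observations shows that every product with four distinct indices has mean $\mathrm E(W_{12}W_{34})$. The other products form a fraction $(4n-6)/\{n(n-1)\}\le4/n$ of the total. Hence

$$
\mathrm E(T_n-g)^2\le|\mathrm E(W_{12}W_{34})|+\frac{16}{n}.\tag{2}
$$

Condition on $(\mathbf Z_1,\mathbf Z_2)$. By the strong law of large numbers, $n_{kl}(1,2)/(n-2)\to\pi_{kl}(\mathbf Z_1,\mathbf Z_2)$ almost surely. If the limiting table has positive margins, $\phi$ is continuous there, and so $T_{12}\to g(\mathbf Z_1,\mathbf Z_2)$. If it has a zero margin, then almost surely none of $\mathbf Z_3,\mathbf Z_4,\ldots$ falls in that row or column, and so $T_{12}=0=g(\mathbf Z_1,\mathbf Z_2)$ for all $n$. Thus $T_{12}\to g(\mathbf Z_1,\mathbf Z_2)$ with conditional probability one and, on taking expectations, with probability one.

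Likewise, $T_{34}\to g(\mathbf Z_3,\mathbf Z_4)$ almost surely. Bounded convergence now gives

$$
\mathrm E(W_{12}W_{34})\to\mathrm E\big[\{g(\mathbf Z_1,\mathbf Z_2)-g\}\{g(\mathbf Z_3,\mathbf Z_4)-g\}\big]=0,
$$

because the two factors on the right are independent and have mean zero. The theorem follows from (2). □

**Lemma 1.** *For every sample of size $n\ge4$, $\ \mathrm E_\sigma(T_n^\sigma)^2\le1/(n-3)$.*

**Proof:** The square of an average is at most the average of the squares, so it suffices to prove the bound for each $T_{ij}^\sigma$. Condition on $\sigma(i)$ and $\sigma(j)$. This fixes both balls and all four margins of the permuted table $(n_{kl})$. Let $D$ be the product of these margins, and let $m=n-2$. If $D=0$, then $T_{ij}^\sigma=0$, so assume $D>0$.

The remaining $m$ values of $\mathbf y$ are matched uniformly at random to the remaining $m$ values of $\mathbf x$. Therefore $n_{11}$ is hypergeometric, with mean $n_{1\circ}n_{\circ1}/m$ and variance $D/\{m^2(m-1)\}$. Since

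$$
T_{ij}^\sigma=\frac{n_{11}n_{22}-n_{12}n_{21}}{\sqrt D}=\frac{m}{\sqrt D}\Big(n_{11}-\frac{n_{1\circ}n_{\circ1}}{m}\Big),
$$

the conditional second moment of $T_{ij}^\sigma$ equals $1/(m-1)=1/(n-3)$. Averaging over $\sigma(i)$ and $\sigma(j)$ completes the proof. □

**Proof of Theorem 2:** By Lemma 1 and Markov's inequality, $\Pr_\sigma(|T_n^\sigma|>c)\le1/\{(n-3)c^2\}$ for all $c>0$, which gives (1). By Theorem 1, $|T_n|\to|g|>0$ in probability. Hence $\Pr\{|T_n|>c_n(\alpha)\}\to1$.

If the Monte Carlo version fails to reject, then $N+1>\alpha(M+1)\ge1$. In that case $N\ge1$, and so $2N\ge N+1>\alpha M$. By Markov's inequality, this has probability at most

$$
\frac{2\,\mathrm E(N)}{\alpha M}=\frac2\alpha\Pr(|T_n^\sigma|\ge|T_n|).
$$

The right side tends to zero, since $T_n^\sigma\to0$ in probability by Lemma 1, while $|T_n|\to|g|>0$ in probability. □

## References

Banerjee, B. and Ghosh, A. K. (2022) On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

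Heller, R., Heller, Y. and Gorfine, M. (2013) A consistent multivariate test of association based on ranks of distances. *Biometrika*, **100**, 503–510.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Hoeffding, W. (1952) The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, **23**, 169–192.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. *Ann. Statist.*, **50**, 225–251.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020) Ball covariance: a generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.*, **115**, 307–317.

Pitman, E. J. G. (1937) Significance tests which may be applied to samples from any populations. II. The correlation coefficient test. *Suppl. J. Royal Statist. Soc.*, **4**, 225–232.

Rindt, D., Sejdinovic, D. and Steinsaltz, D. (2020) Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.

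Sarkar, S., Ghosh, A. K. and Goswami, A. (n.d.) A consistent test of independence between two random vectors of arbitrary dimensions. Technical report, Theoretical Statistics and Mathematics Unit, Indian Statistical Institute, Kolkata.

Sznitman, A.-S. (1991) Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX—1989*, Lecture Notes in Math., **1464**, 165–251. Springer, Berlin.
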